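# Stability bounds for long run functionals of contracting Markov processes under almost all threshold controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled Markov process on a compact metric space, with finitely many actions and a Lipschitz reward. The state is updated by uniformly contracting maps, and the density of the noise is log-Lipschitz in the state. Filters of finite hidden chains with positive transition matrices are examples. The transition probabilities may be mutually singular, and a piecewise constant control may destroy the Feller property. We perturb such a control near its switching surfaces, assuming that each threshold avoids a fixed set of Hausdorff dimension zero. The risk sensitive growth rate, maximized over the initial state, is then Hölder stable for every risk factor, with no ergodicity assumption. The average reward is Hölder stable if the invariant measure is unique, with any exponent below 1 at Lebesgue almost all thresholds. Examples show that the ranges of exponents are optimal up to their endpoints.

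## 1. INTRODUCTION

Let $(E,d)$ be a compact metric space of diameter at most 1, and let $U$ be a finite set of actions. The controlled process is
$$X_{n+1}=F(X_n,a_n,Y_{n+1}). \tag{1}$$
Given the past, the noise $Y_{n+1}$ has density $q(\cdot\,|X_n,a_n)$ with respect to a $\sigma$-finite measure $\nu$. The maps $F$ and $q$ are measurable. Throughout the paper we assume that, for some $\rho\in(0,1)$, $\kappa<\infty$ and all $x,x',a,y$,
$$\text{(C)}\qquad d(F(x,a,y),F(x',a,y))\le\rho\, d(x,x'),\qquad q(y|x,a)\le e^{\kappa d(x,x')}q(y|x',a).$$
We write $P^a$ for the transition kernel under the action $a$, and $P^u(x,\cdot)=P^{u(x)}(x,\cdot)$ for a Borel control $u:E\to U$.

The reward $c:E\times U\to\mathbb R$ is Lipschitz in $x$. Put $c_u(x)=c(x,u(x))$ and $S_n=\sum_{i<n}c(X_i,a_i)$. For a risk factor $\alpha\in\mathbb R$, the long run functionals are
$$J_x(u)=\liminf_{n}\frac1nE^u_xS_n,\qquad I^\alpha_x(u)=\liminf_n\frac1n\ln E_x^ue^{\alpha S_n},\qquad \Lambda^\alpha(u)=\lim_n\frac1n\ln\sup_{x}E_x^ue^{\alpha S_n}.$$
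The last limit exists by submultiplicativity.

Our main concern is with *threshold controls*
$$u_\theta(x)=\phi\big(1_{\{g_1(x)>\theta_1\}},\dots,1_{\{g_l(x)>\theta_l\}}\big),\tag{2}$$
where $\phi:\{0,1\}^l\to U$ and the $g_i$ are Lipschitz functions, normalized to be 1-Lipschitz. Controls that are constant on the cells of a grid or of a polyhedral partition have this form. Let $u=u_\theta$, and let $u'$ be a Borel control that differs from $u$ only where $\min_i|g_i-\theta_i|\le\delta$. For instance, $u'$ may be obtained by moving the thresholds or by rounding the state.

**Problem 1.** Estimate in terms of $\delta$ the distance between the invariant measures of $P^{u'}$ and $P^u$, and the difference $J_x(u')-J_x(u)$.

**Problem 2.** Estimate $\Lambda^\alpha(u')-\Lambda^\alpha(u)$ and $I_x^\alpha(u')-I_x^\alpha(u)$ for an arbitrary risk factor $\alpha$.

**Problem 3.** Estimate $\frac1\alpha I^\alpha_x(u')-J_x(u)$ when $\alpha$ and $\delta$ are both small.

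**Problem 4.** Decide whether one simulated noise sequence evaluates controls correctly when they are chosen after looking at that sequence.

Stettner [1] solved qualitative versions of Problems 1–3 for pointwise convergent Borel controls. His aim was to justify piecewise constant approximation and Monte Carlo search. He assumes uniform ergodicity in total variation, of the process or of an embedded chain. For risk sensitive functionals he also assumes that the iterated transition probabilities are equivalent. Extensions are given in [2], and related results under setwise continuity or nondegenerate noise are in [3], [4].

Under (C) such assumptions typically fail. When the noise is discrete, laws started at nearby points are usually mutually singular at all times. The weak convergence method recalled in Lemma 1 of [1] does not apply either, since it needs continuous controls. Contraction of the filter is used in [5] to construct nearly optimal policies for partially observed problems. That analysis goes through the Lipschitz optimal value function. The value function of a prescribed discontinuous control is in general discontinuous.

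Some restriction on the controls is unavoidable. Take $E=[0,1]$, $U=\{0,1\}$, $F=(x+a)/2$ and $c=a$. The threshold control $1_{\{x\le0\}}$ has no invariant measure. Pointwise convergence is also too weak. The sets $O_n=\{1-2^{-i}(1-2^{-n}):i\ge0\}$, $n\geq 2$, are disjoint, so $u_n=1_{O_n}\to0$ pointwise. Yet $J_1(u_n)=1$ and $J_1(0)=0$.

We show that it is enough to avoid a very small set of thresholds. For each $g$ and $s\in(0,1]$ we construct a set $\mathcal N_s(g)\subset\mathbb R$ of zero $s$-dimensional Hausdorff measure, which does not depend on $\phi$, $c$ or $\alpha$ (Theorem 1). Suppose that $\theta_i\notin\mathcal N_s(g_i)$ for all $i$, and let $0<\beta<s$.

* An invariant measure of $P^u$ exists. If it is unique, the errors in Problem 1 are $O(\delta^\beta)$, with measures compared in the Kantorovich distance (Theorem 2).
* For every $\alpha$, with no ergodicity assumption, $|\Lambda^\alpha(u')-\Lambda^\alpha(u)|=O(\delta^{\beta/j})$, where the integer $j$ is determined by $u$ and $\alpha c$. If the multiplicative Poisson equation has a solution bounded away from $0$ and $\infty$, then $j=1$ and the same bound holds for every $I^\alpha_x$ (Theorem 3).
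* If the invariant measure is unique, the error in Problem 3 is $O(\delta^\beta+|\alpha|^{1/2})$. If in addition the noise is i.i.d., Problem 4 has a positive answer (Theorems 4 and 5).

The case $s=1$ covers Lebesgue almost all thresholds.

The closest earlier results on typical discontinuities are deterministic. Nogueira, Pires and Rosales [6] proved that piecewise contractions of an interval are asymptotically periodic for almost all break points. Gaivão and Pires [7] gave criteria for this in several dimensions, and Jain and Liverani [8] studied topological genericity. From [6], [7] we take the idea of counting together the itineraries of all nearby systems.

With noise, itineraries have to be weighted, and the weights depend on the control and on the risk factor. We dominate all these weightings by one measure, built as a countable mixture in the manner of universal coding. Proposition 1, the main step, then shows that freedom of choice on a regular switching set cannot raise the exponential growth rate.

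## 2. Regular controls

We write $\|\cdot\|$ for the supremum norm. For a bounded nonnegative kernel $K$, put
$$r(K)=\lim_n\|K^n1\|^{1/n}=\inf_n\|K^n1\|^{1/n}.$$
A *weight* is a strictly positive continuous function $w$ on $E\times U$. It defines the kernel
$$K_wf(x)=\sum_{a\in U}w(x,a)P^af(x).$$
Fix a base point $\bar x\in E$. Fix also weights $w_1,w_2,\dots$ whose logarithms are Lipschitz and uniformly dense in $C(E\times U)$. Define the probability measure
$$\mathbf m=\sum_{i\ge1}\sum_{n\ge0}\frac{2^{-i}}{(n+1)(n+2)}\,\frac{K_{w_i}^n(\bar x,\cdot)}{K^n_{w_i}1(\bar x)}.\tag{3}$$

**Lemma 1.** *Let $w$ be a weight and $R>r(K_w)$. There is an $i$ with $w\le w_i$ and $r(K_{w_i})<R$. Moreover, there is a $C$ such that for all 1-Lipschitz functions $\sigma$, all $n\ge0$ and all $t\ge0$,*
$$\|K_w^n1_{\{\sigma\le t\}}\|\le CR^n\,\mathbf m\{\sigma\le t+\rho^n\}.$$

**Proof.** Take $\epsilon>0$ with $e^\epsilon r(K_w)<R$. By density there is an $i$ with $w\le w_i\le e^\epsilon w$, which gives the first claim. We have
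$$K_{w_i}^nf(x)=\sum_{a_0,\dots,a_{n-1}}\int f(x_n)\prod_{p<n}w_i(x_p,a_p)\,q(y_{p+1}|x_p,a_p)\;\nu(dy_1)\cdots\nu(dy_n),$$
where $x_0=x$ and $x_{p+1}=F(x_p,a_p,y_{p+1})$. Replace $x$ by $\bar x$, keeping the same actions and noises. Each $x_p$ moves by at most $\rho^p$, so the product changes by a factor of at most $\exp\{(\kappa+\operatorname{Lip}\ln w_i)/(1-\rho)\}$. Hence
$$K^n_w1_{\{\sigma\le t\}}(x)\le C\,K_{w_i}^n(\bar x,\{\sigma\le t+\rho^n\}).$$
Now use (3) and the bound $(n+1)(n+2)\|K_{w_i}^n1\|\le CR^n$. ∎

A *margin* of a Borel control $u$ is a 1-Lipschitz function $\sigma\ge0$ such that $u(x')=u(x)$ whenever $d(x,x')<\sigma(x)$. Each control is considered together with a margin. For (2) we always take $\sigma=\min_i|g_i-\theta_i|$. For $s\in(0,1]$ we call $u$ *$s$-regular* if
$$\text{(R)}\qquad \sup_{t>0}\ t^{-s}\,\mathbf m\{\sigma\le t\}<\infty .$$
We call $u$ *regular* if this holds for some $s$.

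**Theorem 1.** *For each 1-Lipschitz $g$ there are sets $\mathcal N_s(g)\subset\mathbb R$, increasing in $s\in(0,1]$, such that $\mathcal N_s(g)$ has zero $s$-dimensional Hausdorff measure and the control (2) is $s$-regular whenever $\theta_i\notin\mathcal N_s(g_i)$ for all $i$.*

*In particular, $u_\theta$ is 1-regular for Lebesgue almost all $\theta$. It is regular whenever each $\theta_i$ avoids the set $\bigcap_s\mathcal N_s(g_i)$, which has Hausdorff dimension zero.*

**Proof.** Let $\mu=\mathbf m\circ g^{-1}$, and let $\mathcal N_s(g)$ consist of the $\theta$ with $\sup_{t>0}t^{-s}\mu[\theta-t,\theta+t]=\infty$. Given $A>0$, each such $\theta$ is the centre of an interval of some radius $t$ and of measure greater than $At^s$. Necessarily $t<A^{-1/s}$. The Vitali covering lemma gives disjoint intervals of this kind, with radii $t_p$, whose fivefold enlargements cover $\mathcal N_s(g)$. Since $\sum_p(10t_p)^s\le10^s/A$ and $A$ is arbitrary, the Hausdorff measure is zero. Condition (R) follows from $\{\sigma\le t\}=\bigcup_i\{|g_i-\theta_i|\le t\}$. ∎

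We next describe the perturbations. Let $0<\delta\le1$. A *$\delta$-implementation* of $u$ is a process $(X_n,a_n,Y_n)$ that is adapted to a filtration $(\mathcal F_n)$, has any initial law, and satisfies (1) together with the following two conditions.

* **(I1)** $a_n=u(X_n)$ whenever $\sigma(X_n)>\delta$.
* **(I2)** The law of $Y_{n+1}$ given $\mathcal F_n$ lies between $e^{-\delta}$ and $e^{\delta}$ times $q(y|X_n,a_n)\nu(dy)$.

A Borel control $u'$ is *$\delta$-close* to $u$ if $u'=u$ on $\{\sigma>\delta\}$. Such a control generates a $\delta$-implementation. So does the rule $a_n=u(\hat X_n)$, where $\hat X_n$ is any adapted estimate of the state with $d(\hat X_n,X_n)\le\delta$.

**Remark 1.** Discretization of the dynamics is covered as well. Suppose that $a_n=u(\hat X_n)$, that $Y_{n+1}$ has conditional density $q(\cdot\,|\hat X_n,a_n)$, and that $\hat X_{n+1}$ is within $\delta$ of $F(\hat X_n,a_n,Y_{n+1})$. Run (1) from $X_0=\hat X_0$ with the same actions and noises. Then $d(X_n,\hat X_n)\le\delta/(1-\rho)$. For small $\delta$ we thus obtain a $C\delta$-implementation, whose rewards differ from those of $\hat X$ by at most $C\delta$ per step.

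In Sections 2–6, unless stated otherwise, **$u$ is $s$-regular and $0<\beta<s$**. Constants $C$ may depend on the model, on $u,\sigma,c,\alpha,\beta$ and on other fixed parameters. They do not depend on time, on the initial state, on $\delta$ or on the implementation. For $\alpha\in\mathbb R$, zero included, put
$$Tf=e^{\alpha c_u}P^uf,\qquad\Lambda=\Lambda^\alpha(u)=\ln r(T),\qquad L=e^{-\Lambda}T.$$

We bound all implementations by a kernel that counts every action near the switching set. Fix $D\ge1$. For $0<\eta\le1$ let $\chi_\eta=\min\{1,(2-\sigma/\eta)^+\}$ and
$$w^\eta(x,a)=e^\eta\Big[(1-\chi_\eta(x))\,e^{\alpha c(x,a)}1_{\{a=u(x)\}}+De^{|\alpha|\|c\|}\chi_\eta(x)+\eta\Big].$$
This is a weight, because $u$ is locally constant on $\{\sigma>0\}$. Write $K_\eta=K_{w^\eta}$. These kernels increase with $\eta$, and
$$T\le K_\eta,\qquad (K_\eta-T)1\le C\big(\eta+1_{\{\sigma\le2\eta\}}\big),\tag{4}$$
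with $C$ independent of $\eta$.

**Proposition 1.** *For every $\alpha\in\mathbb R$ and $D\ge1$ we have $\lim_{\eta\downarrow0}r(K_\eta)=e^\Lambda$.*

**Proof.** The limit $r_*$ exists by monotonicity, and $r_*\ge r(T)>0$. Suppose that $r_*>r(T)$. Choose $R>r_*$ and $b$ such that
$$\max\{r(T),R\rho^s\}<b<r_*.$$
Then choose $\eta_1$ with $r(K_{\eta_1})<R$.

Let $n$ be so large that $\eta:=\rho^n\le\eta_1$. We have $K_\eta\le K_{\eta_1}$. Apply (4), (R), and Lemma 1 for the fixed weight $w^{\eta_1}$. For $i<n$ this gives
$$\|K_\eta^i(K_\eta-T)1\|\le CR^i\big(\rho^n+(2\rho^n+\rho^i)^s\big)\le Cb^i,$$
with $C$ independent of $n$. Also $\|T^i1\|\le Cb^i$. The identity
$$K_\eta^n=T^n+\sum_{i<n}K_\eta^i(K_\eta-T)T^{n-1-i}$$
now yields
$$r_*^n\le r(K_\eta)^n\le\|K_\eta^n1\|\le C(n+1)b^n .$$
This is impossible for large $n$. ∎

For $\delta<1$, let $k=k(\delta)$ be the least integer with $\rho^k\le\delta$. Thus $k$ is of order $\ln(1/\delta)$ as $\delta\to0$. For a $\delta$-implementation put
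$$\xi_n=\delta+1_{\{\sigma(X_n)\le\delta\}},\qquad Z_{n,i}=e^{\alpha(S_{n+i}-S_n)-i\Lambda},\qquad V_n=\sum_{i=n}^{n+k-1}1_{\{\sigma(X_i)\le\delta\}}.$$
By (I1) and (I2), every bounded Borel $f$ satisfies
$$\big|E[Z_{n,1}f(X_{n+1})\,|\,\mathcal F_n]-Lf(X_n)\big|\le C\|f\|\,\xi_n.\tag{5}$$

**Corollary 1.** *For all $i\geq 0$,*
$$\big\|L^i\big(\rho^i+1_{\{\sigma\le\rho^i\}}\big)\big\|\le C\rho^{\beta i}.\tag{6}$$
*Given $D\ge1$ and $\epsilon>0$, for all sufficiently small $\delta$ every $\delta$-implementation satisfies*
$$E[Z_{n,i}\,\xi_{n+i}\,|\,\mathcal F_n]\le C\rho^{\beta i}\qquad(0\le i\le k),\tag{7}$$
$$E[Z_{n,k}\,D^{V_n}\,|\,\mathcal F_n]\le C\delta^{-\epsilon}.\tag{8}$$

**Proof.** We may assume that $\epsilon\le s-\beta$. By Proposition 1 there is an $\eta$ with $r(K_\eta)<e^\Lambda\rho^{-\epsilon}$. Lemma 1 and (R) give
$$e^{-i\Lambda}\|K_\eta^i1\|\le C\rho^{-\epsilon i},\qquad e^{-i\Lambda}\|K^i_\eta1_{\{\sigma\le t\}}\|\le C\rho^{-\epsilon i}(t+\rho^i)^s.$$
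Since $T\le K_\eta$, we obtain (6). For $\delta\le\eta$ and $f\ge0$, conditions (I1) and (I2) imply
$$E\big[e^{\alpha c(X_n,a_n)}D^{1_{\{\sigma(X_n)\le\delta\}}}f(X_{n+1})\,\big|\,\mathcal F_n\big]\le K_\eta f(X_n).$$
Iterate this inequality, and use $\delta<\rho^{i-1}$ for $i\le k$. This gives (7) and (8). ∎

## 3. Spectrum of the controlled operator

We use an oscillation seminorm of the kind introduced by Keller [9]. Integration against a reference measure is replaced here by the iterates of $L$. For a bounded Borel $f:E\to\mathbb C$ let
$$\omega_tf(x)=\sup\{|f(x')-f(x'')|:\ d(x,x')<t,\ d(x,x'')<t\}.$$
This function is lower semicontinuous, and hence Borel. Define
$$[f]=\sup_{n\ge0}\rho^{-\beta n}\|L^n\omega_{\rho^n}f\|,\qquad\|f\|_{\mathcal B}=\|f\|+[f],\qquad\mathcal B=\{f:[f]<\infty\}.$$
The seminorm is lower semicontinuous under uniform convergence, so $\mathcal B$ is complete. It is a Banach algebra, because $\omega_t(ff')\le\|f\|\omega_tf'+\|f'\|\omega_tf$. By (6), it contains the Lipschitz functions. It also contains $c_u$, since $\omega_tc_u\le C(t+1_{\{\sigma\le t\}})$.

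**Lemma 2.** *For $0<t\le1$,*
$$\omega_t(Lf)\le L\omega_{\rho t}f+C\|f\|\big(t+1_{\{\sigma\le t\}}\big).\tag{9}$$
*With $b_n=\max_{i\le n}\|L^i1\|$, every $f\in\mathcal B$ satisfies*
$$\|L^nf\|_{\mathcal B}\le\rho^{\beta n}[f]+Cb_n\|f\|.\tag{10}$$

**Proof.** Inequality (9) is trivial where $\sigma\le t$. If $\sigma(x)>t$, then $u$ takes a single value $a$ on the open ball of radius $t$ about $x$. For $x'$ in this ball,
$$Lf(x')=\int f(F(x',a,y))\,e^{\alpha c(x',a)-\Lambda}q(y|x',a)\,\nu(dy).$$
Replacing $x'$ by $x$ in $c$ and $q$ changes the integral by at most $Ct\|f\|$. Since $d(F(x',a,y),F(x,a,y))<\rho t$, inequality (9) follows.

Take $t=\rho^n$ in (9), apply $L^n$ and use (6). We get $[Lf]\le\rho^\beta[f]+C\|f\|$, and iteration gives (10). ∎

We follow Hennion [10] in using the following theorem of Nussbaum [11]. Let $L$ be a bounded operator on a Banach space. Let $\gamma_n$ be the infimum of the numbers $t$ such that the image of the unit ball under $L^n$ is a finite union of sets of diameter at most $t$. Then $r_e=\lim_n\gamma_n^{1/n}$ exists. Every spectral value of modulus greater than $r_e$ is isolated, and is a pole of the resolvent with a spectral projection of finite rank.

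**Proposition 2.** *On $\mathcal B$ the operator $L$ has spectral radius 1, and $r_e\le\rho^{\beta/2}$. There is a least integer $j\ge1$ such that*
$$\|L^n1\|=O(n^{j-1}).\tag{11}$$
*There is a bounded Borel $h\ge0$, not identically zero, with $Lh=h$. For all real $z<1$ close enough to 1, the function $G_z=(z-L)^{-1}1\in\mathcal B$ exists and satisfies*
$$\|G_z\|\le C(1-z)^{-j}.\tag{12}$$

**Proof.** By the definition of $\Lambda$, we have $\|L^n1\|\ge1$ and $b_n^{1/n}\to1$. So (10) shows that the spectral radius is 1.

Fix $n$. Choose a finite set $E_n$ such that every point of $E$ is at distance less than $\rho^n$ from it. Split the unit ball of $\mathcal B$ into finitely many classes, so that two members of one class differ by at most $\rho^n$ on $E_n$. Their difference $f$ satisfies $|f|\le\rho^n+\omega_{\rho^n}f$ on $E$, and therefore $\|L^nf\|\le C\rho^{\beta n}$. Using (10) twice, we obtain
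$$\|L^{2n}f\|_{\mathcal B}\le\rho^{\beta n}[L^nf]+Cb_n\|L^nf\|\le Cb_n\rho^{\beta n}.$$
Hence $r_e\le\rho^{\beta/2}$. The spectrum on the unit circle thus consists of finitely many poles, and the rest lies in a smaller disc. So $\|L^n\|_{\mathcal B}$ grows at most polynomially, and $j$ exists.

For real $z>1$ we have $G_z=\sum_nz^{-n-1}L^n1\ge0$. The map $z\mapsto G_z$ is meromorphic near 1, and it has a pole there. Indeed, otherwise $G=\sum_nL^n1$ would be bounded, with $G\ge1$ and
$$LG=G-1\le(1-\|G\|^{-1})G,$$
which contradicts $r(L)=1$. By (11), the order $p$ of the pole is at most $j$. This gives (12). Finally, $h=\lim_{z\downarrow1}(z-1)^pG_z$ is nonnegative and nonzero, and satisfies $Lh=h$. ∎

## 4. Average reward per unit time under (C)

In this section $\alpha=0$, so that $L=P^u$. We call the base point $\bar x$ *accessible* if $\sum_{n\ge1}(P^u)^n(x,O)>0$ for every $x$ and every open set $O\ni\bar x$. Recall that $\bar x$ could be chosen freely in (3).

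**Proposition 3.** *For each $x$, the averages $\frac1n\sum_{i<n}(P^u)^i(x,\cdot)$ converge weakly to an invariant probability measure $\pi_x$. Every $f\in\mathcal B$ can be written as*
$$f(x)=\pi_x(f)+v(x)-P^uv(x),\qquad\|v\|_{\mathcal B}\le C\|f\|_{\mathcal B},\tag{13}$$
*and $J_x(u)=\pi_x(c_u)$. If the invariant probability measure is unique, then 1 is an algebraically simple eigenvalue of $P^u$ on $\mathcal B$. Uniqueness holds whenever $\bar x$ is accessible.*

**Proof.** By (10), the powers of $P^u$ are bounded on $\mathcal B$, so 1 is a pole of order one. Let $\Pi$ be its spectral projection. The operator $I-P^u$ vanishes on the range of $\Pi$ and is invertible on its kernel. Hence $f=\Pi f+v-P^uv$ with $\|v\|_{\mathcal B}\le C\|f\|_{\mathcal B}$. It follows that the averages $A_nf=\frac1n\sum_{i<n}(P^u)^if$ converge uniformly to $\Pi f$. Taking $f$ Lipschitz gives the weak limits $\pi_x$.

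Let $f\in\mathcal B$ be real, and let $\bar f(x)=\sup\{f(x'):d(x,x')<\rho^p\}$. This function is lower semicontinuous, and $f\le\bar f\le f+\omega_{\rho^p}f$. For $i\ge p$ we have $(P^u)^i\omega_{\rho^p}f\le\rho^{\beta p}[f]$. Therefore
$$\pi_x(f)\le\pi_x(\bar f)\le\liminf_nA_n\bar f(x)\le\Pi f(x)+\rho^{\beta p}[f].$$
Let $p\to\infty$, and repeat the argument for $-f$. We obtain $\pi_x(f)=\Pi f(x)$ for all $f\in\mathcal B$. This proves (13) and the formula for $J_x(u)$. Invariance of $\pi_x$ follows from $\Pi P^u=\Pi$. If the invariant measure is unique, $\Pi$ has rank one.

Suppose now that $\bar x$ is accessible. If $f\in\mathcal B$ and $P^uf=f$, iteration of (9) gives
$$\omega_tf(\bar x)\le C\|f\|\sum_{i\ge0}(P^u)^i\big(\rho^it+1_{\{\sigma\le\rho^it\}}\big)(\bar x).$$
Each measure $(P^u)^i(\bar x,\cdot)$ is absolutely continuous with respect to $\mathbf m$, and $\mathbf m\{\sigma=0\}=0$. By (6) and dominated convergence, the sum tends to 0 as $t\to0$. Thus $f$ is continuous at $\bar x$.

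Let $\pi$ be an ergodic invariant measure. Then $f$ is $\pi$-a.e. constant and $\bar x\in\operatorname{supp}\pi$, so $\pi(f)=f(\bar x)$. For any Lipschitz $f'$ we get $\pi(f')=\pi(\Pi f')=\pi_{\bar x}(f')$. Hence $\pi=\pi_{\bar x}$, and the ergodic decomposition gives uniqueness. ∎

Put $\mathcal J(u)=[\inf_xJ_x(u),\sup_xJ_x(u)]$. If the invariant measure is unique, this interval is a single point $J(u)$. The next theorem answers Problem 1.

**Theorem 2.** *Assume (C), let $u$ be $s$-regular and let $0<\beta<s$. Every $\delta$-implementation of $u$ satisfies, for all $n\ge0$ and $N\ge1$,*
$$\operatorname{dist}\Big(\tfrac1NE[S_{n+N}-S_n\,|\,\mathcal F_n],\ \mathcal J(u)\Big)\le C\Big(\delta^\beta+\frac1N\Big).\tag{14}$$
*Moreover, $\limsup_N\operatorname{dist}(S_N/N,\mathcal J(u))\le C\delta^\beta$ almost surely.*

*Suppose in addition that $P^u$ has a unique invariant probability measure $\pi$. Let $u'$ be $\delta$-close to $u$. Then*
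$$\sup_x|J_x(u')-J(u)|\le C\delta^\beta,$$
*and every invariant probability measure $\pi'$ of $P^{u'}$ satisfies $\sup_{\operatorname{Lip}f\le1}|\pi'(f)-\pi(f)|\le C\delta^\beta$.*

**Proof.** Since $c$ is bounded, it is enough to treat small $\delta$. Apply (13) to $c_u$. By (I1) and (5),
$$\big|c(X_i,a_i)-J_{X_i}(u)-v(X_i)+E[v(X_{i+1})\,|\,\mathcal F_i]\big|\le C\xi_i.\tag{15}$$
For $i>k$ we apply (7) to the last $k$ steps. This gives $E[\xi_{n+i}\,|\,\mathcal F_n]\le C(\rho^{\beta i}+\delta^\beta)$ for all $i\geq0$. Summing (15) and taking conditional expectations, we obtain (14).

The variables $v(X_{i+1})-E[v(X_{i+1})|\mathcal F_i]$ are bounded martingale differences. So are the variables $\xi_{i+k}-E[\xi_{i+k}|\mathcal F_i]$ along each residue class modulo $k$. Their averages therefore tend to zero almost surely. With (7) and (15), this proves the pathwise bound.

The bound on $J_x(u')$ follows from (14). For the last claim, start the process from $\pi'$ and take $c(x,a)=f(x)$, where we may assume $\|f\|\le1$. By (13), the constant in (14) is uniform over such $f$. ∎

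## 5. Risk sensitive functionals

We now let $\alpha$ be arbitrary and turn to Problem 2. Resolvent estimates are the usual route to Hölder stability of spectra; see Keller and Liverani [12]. An implementation need not be Markov, and a $\delta$-close control need not act on $\mathcal B$. We therefore apply the resolvent directly to the weighted laws of the process.

**Theorem 3.** *Assume (C), let $u$ be $s$-regular, and let $0<\beta<s$ and $\alpha\in\mathbb R$. Let $j$ be the least positive integer such that $\sup_xE^u_xe^{\alpha S_n}=O(n^{j-1}e^{n\Lambda^\alpha(u)})$.*

*(a) We have $\Lambda^\alpha(u)=\max_xI_x^\alpha(u)$. Every $\delta$-implementation of $u$ satisfies*
$$\limsup_n\tfrac1n\ln Ee^{\alpha S_n}\le\Lambda^\alpha(u)+C\delta^{\beta/j}.$$

*(b) Every control $u'$ that is $\delta$-close to $u$ satisfies*
$$|\Lambda^\alpha(u')-\Lambda^\alpha(u)|\le C\delta^{\beta/j}.$$

*(c) Suppose that the multiplicative Poisson equation*
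$$e^{\alpha c_u}P^uh=e^\lambda h\tag{16}$$
*has a Borel solution with $0<\inf h\le\sup h<\infty$. Then $j=1$. For every $\delta$-implementation, all limit points of $\frac1n\ln Ee^{\alpha S_n}$ lie within $C\delta^\beta$ of $\Lambda^\alpha(u)$. In particular, every $u'$ that is $\delta$-close to $u$ satisfies*
$$\sup_x|I_x^\alpha(u')-I_x^\alpha(u)|\le C\delta^\beta.$$
*If $P^u$ has a unique invariant probability measure, such a solution exists for all sufficiently small $|\alpha|$.*

**Proof.** All the growth rates are bounded by $|\alpha|\|c\|$ in absolute value, so we may take $\delta$ small. Since $\beta<s$ is arbitrary, it also suffices to prove each bound with any fixed $\beta'\in(0,\beta)$ in place of $\beta$.

For a $\delta$-implementation put
$$\mu_n(f)=E[e^{\alpha S_n-n\Lambda}f(X_n)],\qquad M_n=\mu_n(1).$$
By (5), and by (7) with $i=k$,
$$|\mu_{n+1}(f)-\mu_n(Lf)|\le C\delta^\beta\|f\|\,M_{n-k}\qquad(n\ge k).\tag{17}$$

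*Step 1: the upper bound.* For $n>k$,
$$M_n=\mu_k(L^{n-k}1)+\sum_{i=k}^{n-1}\big[\mu_{i+1}(L^{n-1-i}1)-\mu_i(L^{n-i}1)\big].$$
By (11) and (17),
$$M_n\le Cn^{j-1}M_k+C\delta^\beta\sum_{i=k}^{n-1}(n-i)^{j-1}M_{i-k}.$$
Let $\eta=A\delta^{\beta/j}$ and $m_n=\max_{i\le n}e^{-\eta i}M_i$. Since $\sum_{p\ge1}p^{j-1}e^{-\eta p}\le C\eta^{-j}$, we get
$$m_n\le C_\delta+CA^{-j}m_n.$$
Here $C_\delta$ depends on neither $n$ nor the implementation. Fix $A$ with $CA^{-j}\le\frac12$. Then $M_n\le2C_\delta e^{\eta n}$, uniformly in the initial state. This proves the upper bounds in (a) and (b).

*Step 2: the lower bound in (b).* Take $h$ from Proposition 2 and a point $x_*$ with $h(x_*)>0$. Then $L^n1(x_*)\ge h(x_*)/\|h\|$ for all $n$. Hence $I^\alpha_{x_*}(u)=\Lambda$, which completes (a).

Consider the implementation that starts at $x_*$, uses $u$ for $k$ steps, and then uses $u'$. It satisfies $\mu_k(h)=h(x_*)$, and $M_n\le Ck^{j-1}$ for $n\le k$. Put $z=1-\delta^{\beta'/j}$. For small $\delta$ we have $z^{-k}\le2$. Suppose that
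$$\Sigma:=\sum_{n\ge0}z^{-n}M_n<\infty,$$
and define the finite measure $\bar\mu=\sum_{n\ge k}z^{k-n-1}\mu_n$. Then
$$\bar\mu((z-L)f)-\mu_k(f)=\sum_{n\ge k}z^{k-n-1}\big[\mu_{n+1}(f)-\mu_n(Lf)\big].$$
By (17),
$$|\bar\mu((z-L)f)-\mu_k(f)|\le C\delta^\beta\|f\|\,\Sigma.\tag{18}$$

First take $f=G_z$. By (12), we obtain $\bar\mu(1)\le C\delta^{-\beta'}(k^{j-1}+\delta^\beta\Sigma)$. Also $\Sigma\le Ck^j+2\bar\mu(1)$. Since $\delta^{\beta-\beta'}\to0$, it follows for small $\delta$ that
$$\Sigma\le Ck^j\delta^{-\beta'}.$$
Next take $f=h$ in (18). Since $(z-L)h=(z-1)h\le0$, we get
$$h(x_*)\le C\delta^\beta\Sigma\le Ck^j\delta^{\beta-\beta'}.$$
The right side tends to zero with $\delta$, which is a contradiction.

Thus $\Sigma=\infty$ for small $\delta$, and $\limsup_nM_n^{1/n}\ge z$. On the other hand,
$$Ee^{\alpha S_n}\le e^{k|\alpha|\|c\|}\sup_xE_x^{u'}e^{\alpha S_{n-k}}.$$
Therefore $\Lambda^\alpha(u')\ge\Lambda+\ln z$, and (b) is proved.

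*Step 3: the bounds in (c).* Now let $h$ be the solution of (16). Iterating (16) shows that $\lambda=\Lambda=I_x^\alpha(u)$ for all $x$, and that $j=1$. In view of (a), only the lower bound remains.

If $D_0\geq1$ is a sufficiently large constant, then
$$E\big[Z_{n,1}D_0^{1_{\{\sigma(X_n)\le\delta\}}}h(X_{n+1})\,\big|\,\mathcal F_n\big]\ge e^{-\delta}h(X_n).$$
On $\{\sigma(X_n)>\delta\}$ this follows from $Lh=h$ and (I2). Elsewhere it follows from the bounds on $h$ and $c$. Since $k\delta$ is bounded, iteration gives $E[Z_{n,k}D_0^{V_n}|\mathcal F_n]\ge1/C$. By the Cauchy–Schwarz inequality and (8) with $D=D_0^2$,
$$C^{-2}\le E[Z_{n,k}|\mathcal F_n]\;E[Z_{n,k}D_0^{2V_n}|\mathcal F_n]\le C\delta^{-\epsilon}E[Z_{n,k}|\mathcal F_n].$$
Consequently $M_{n-k}\le C\delta^{-\epsilon}M_n\le C\delta^{-\epsilon}\mu_n(h)$ for $n\ge k$. Take $\epsilon=\beta-\beta'$, and take $f=h$ in (17). We obtain
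$$\mu_{n+1}(h)\ge(1-C\delta^{\beta'})\,\mu_n(h)\qquad(n\ge k),$$
which gives the lower bound.

*Step 4: small risk factors.* Work on the Banach algebra $\mathcal B$ built for $\alpha=0$. There $e^{\alpha c_u}P^u\to P^u$ in operator norm as $\alpha\to0$. If the invariant measure is unique, Propositions 2 and 3 show that 1 is an isolated, algebraically simple eigenvalue of $P^u$. For small real $\alpha$, the spectral projection $\Pi_\alpha$ of $e^{\alpha c_u}P^u$ for a small circle about 1 therefore has rank one, and $\Pi_\alpha\to\Pi$. The eigenfunction $h=\Pi_\alpha1$ is real and uniformly close to 1. Its eigenvalue is then positive, so $h$ solves (16). ∎

## 6. Small risk asymptotics and Monte Carlo evaluation

Problem 3 follows from (14) by Hoeffding's lemma, which was used for this purpose in [1]. The lemma states that $0\le\ln Ee^{\alpha W}-\alpha EW\le\alpha^2b^2/2$ whenever $|W|\le b$.

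**Theorem 4.** *Assume (C), let $u$ be $s$-regular and let $0<\beta<s$. There is a constant $C$, independent of $\alpha$ and $\delta$, such that for $0<|\alpha|\le1$ every $\delta$-implementation satisfies*
$$\limsup_n\ \operatorname{dist}\Big(\frac1{\alpha n}\ln Ee^{\alpha S_n},\ \mathcal J(u)\Big)\le C\big(\delta^\beta+|\alpha|^{1/2}\big).$$
*Furthermore, $\operatorname{dist}(\Lambda^\alpha(u)/\alpha,\mathcal J(u))\le C|\alpha|^{1/2}$.*

**Proof.** By the conditional form of Hoeffding's lemma and by (14), the variable
$$\frac1{\alpha N}\ln E\big[e^{\alpha(S_{n+N}-S_n)}\,\big|\,\mathcal F_n\big]$$
lies within $C(\delta^\beta+N^{-1}+|\alpha|N)$ of $\mathcal J(u)$. Take $N=\lceil|\alpha|^{-1/2}\rceil$ and condition successively on blocks of length $N$. This gives the first claim, uniformly in the initial state. The process controlled by $u$ is a $\delta$-implementation for every $\delta>0$, so the second claim follows. ∎

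Ng and Jordan [13] proposed to compare policies on common random numbers, and analysed the discounted case with many independent runs. Problem 4 concerns a single long run. Suppose that $q$ does not depend on $(x,a)$, so that $Y_1,Y_2,\dots$ are i.i.d. Let $S_n(x,u')$ be the reward collected in $n$ steps from $x$ under $u'$, using this one sequence.

**Theorem 5.** *Assume (C) and i.i.d. noise. There is a single event of probability one on which the following holds for all regular controls $u$ and all Lipschitz rewards $c$. If $x_n\in E$, $\delta_n\to0$, and $u_n$ is $\delta_n$-close to $u$, then*
$$\operatorname{dist}\big(S_n(x_n,u_n)/n,\ \mathcal J(u)\big)\to0 .$$
*In particular, $u$, $u_n$ and $x_n$ may depend on the whole noise sequence.*

**Proof.** Let
$$W_n^i=\sum_{a_0,\dots,a_{n-1}}\prod_{p<n}w_i(\bar x_p,a_p),$$
where $\bar x_0=\bar x$ and $\bar x_{p+1}=F(\bar x_p,a_p,Y_{p+1})$. Then $EW_n^i=K_{w_i}^n1(\bar x)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely
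$$\limsup_n(W^i_n)^{1/n}\le r(K_{w_i})\qquad\text{for every }i.$$
This event involves neither $u$ nor $c$. We work on it.

Fix $u$, $c$, $\alpha$ and $\epsilon>0$. By Proposition 1 and Lemma 1, there are $\eta$ and $i$ with $w^\eta\le w_i$ and $\ln r(K_{w_i})<\Lambda^\alpha(u)+\epsilon$. Once $\delta_n\le\eta$, we have $e^{\alpha c(x,u_n(x))}\le w_i(x,u_n(x))$ for all $x$. Moving the initial point to $\bar x$ as in Lemma 1 gives $e^{\alpha S_n(x_n,u_n)}\le CW_n^i$. Since $\epsilon$ is arbitrary,
$$\limsup_n\ \alpha S_n(x_n,u_n)/n\le\Lambda^\alpha(u).$$
Let $\alpha\downarrow0$ and $\alpha\uparrow0$, and apply Theorem 4. ∎

## 7. Examples

The first example is the main application. The others show the limits of Theorems 2 and 3.

**Example 1 (partial observation).** Let a hidden finite chain have transition matrices $Q^a$ with positive entries. When the chain enters state $i$ under action $a$, an observation with density $r_i^a(y)$ is emitted. No regularity of $r$ is needed. The filter takes values in the simplex $E$ and follows (1), with
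$$q(y|x,a)=\sum_i(xQ^a)_i\,r^a_i(y),\qquad F(x,a,y)_i=\frac{(xQ^a)_i\,r_i^a(y)}{q(y|x,a)}.$$
When all the $r_i^a(y)$ vanish, we let $F(\cdot,a,y)$ be constant.

For nonnegative vectors with a common support, let $H(v,v')=\ln\max_{i,p}\frac{v_iv_p'}{v'_iv_p}$, the maximum being taken over that support. Birkhoff's theorem [14] gives a $\tau<1$ with $H(vQ^a,v'Q^a)\le\tau H(v,v')$ for all $a$. Probability vectors satisfy $v\le e^{H(v,v')}v'$ and $|v-v'|_1\le2H(v,v')$. Moreover,
$$H(F(x,a,y),F(x',a,y))\le H(xQ^a,x'Q^a).$$
Choose $t>0$ with $\tau+2t<1$, and put
$$d(x,x')=\max_aH(xQ^a,x'Q^a)+t|x-x'|_1.$$
This metric is Lipschitz equivalent to the Euclidean one. After it is rescaled to diameter 1, condition (C) holds with $\rho=\tau+2t$.

Theorems 2–4 therefore apply to almost all threshold controls of the filter. For example, a controller may recompute the filter from a fixed prior and the last $N$ actions and observations. This gives a $\rho^N$-implementation. When the invariant measure is unique, the resulting error in the average reward is $O(\rho^{\beta N})$ for every $\beta<1$.

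Uniqueness can be checked by Proposition 3. Suppose that the observations are real Gaussian with a common variance, and that one hidden state has the strictly largest mean under every action. The corresponding vertex of the simplex is then accessible under every control, and we take it as $\bar x$.

**Example 2 (the exponent $s$).** Let $E=[0,1]$, and let $X_{n+1}=Y_{n+1}$ be i.i.d. with law $\mu$. Take $u_\theta=1_{\{x>\theta\}}$ and $c=a$. Then $J(u_\theta)=\mu(\theta,1]$. For uniform $\mu$, no exponent above 1 is possible. For the natural measure on a self-similar Cantor set of dimension $s$, no exponent above $s$ is possible at any point of that set. So the relation in Theorems 1 and 2 between the exponent and the dimension of the exceptional set cannot be improved.

**Example 3 (the divisor $j$).** Let $U=\{1,\dots,j+1\}$, $E=[0,1]\times U$ and $F((x,i),a,y)=(y,a)$, with uniform noise. For $\theta\in(0,1)$, let $u(x,i)=i+1$ if $i\le j$ and $x>\theta$, and let $u(x,i)=i$ otherwise. With the margin $|x-\theta|$, this control is 1-regular for almost all $\theta$.

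Let the reward be zero for $i\le j$, and a constant with $e^{\alpha c}<\theta$ for $i=j+1$. Then $\Lambda^\alpha(u)=\ln\theta$, and the integer in Theorem 3 equals $j$. Define $u'$ by changing the action to 1 when $i=j$ and $\theta<x\le\theta+\delta$. The transition matrix of the second coordinate gives, for small $\delta$,
$$e^{\Lambda^\alpha(u')}=\theta+\big(\delta(1-\theta)^{j-1}\big)^{1/j}.$$

**Example 4 (dependence on the initial state).** Let $A\subset(0,1)$ be compact, nowhere dense and of positive Lebesgue measure. Let $U=\{0,1,2\}$, $E=[0,1]^2\times U$ and $F((x,x',i),a,y)=(y,x,a)$, with uniform noise. Condition (C) holds with $\rho=\frac12$ for the maximum metric in which $x'$ has weight $\frac12$. The control $u_\theta$ acts as follows.

* For $i=0$, it chooses 1 if $x\le\theta$, and 0 otherwise.
* For $i=1$, it chooses 2 if $x'+\operatorname{dist}(x',A)>\theta$, and 0 otherwise.
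* For $i=2$, it chooses 2.

Take $c=1_{\{i=2\}}$ and start with $i=0$. If $\theta\in A$, then $x'\le\theta$ implies $x'+\operatorname{dist}(x',A)\le\theta$, so $i=2$ is never reached. If $\theta\in(0,1)\setminus A$, it is reached almost surely. From this initial state the average reward is thus $1_{\{\theta\notin A\}}$, and for $\alpha>0$ the risk sensitive functional is $\alpha1_{\{\theta\notin A\}}$.

Both are discontinuous on a set of thresholds of positive measure. Hence the additional hypotheses in Theorems 2 and 3(c), which concern individual initial states, cannot be dropped.

**Example 5 (contraction in the mean).** Let $E=\{(x,v):0\le v\le\frac14,\ 2v\le x\le1-2v\}$ and $U=\{0,1\}$. With probability $p\in(0,1)$ the state moves to $(x+(2a-1)v,\,v/2)$. Otherwise it is reset to $(\frac12,\frac14)$. In the norm $|x|+2|v|$, these maps have Lipschitz constants 1 and 0. So the model contracts in the mean, and the reset makes it uniformly ergodic.

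Under $u_\theta=1_{\{x\le\theta\}}$ with $\theta\in(0,1)$, the actions that follow a reset are the binary digits $e_1,e_2,\dots$ of $\theta$. For $c=a$ we get
$$J(u_\theta)=(1-p)\sum_{n\ge1}p^{n-1}e_n.$$
Changing the $n$-th digit moves $\theta$ by $2^{-n}$ and $J$ by $(1-p)p^{n-1}$. At every such threshold the Hölder exponent is therefore at most $\log_2(1/p)$, which can be arbitrarily small. Thus contraction in the mean does not suffice for the exponents of Theorem 2.

## 8. CONCLUSIONS

For a pathwise contracting model on a compact space, the single measure $\mathbf m$ identifies a class of piecewise constant controls that contains almost all threshold controls. Within this class, the maximal risk sensitive growth rate is Hölder stable for every risk factor. When the invariant measure is unique, the average reward is stable too, with any exponent below 1 at almost all thresholds. With i.i.d. noise, one simulation run then evaluates all such controls at once. Neither ergodicity in total variation nor continuity of the control is needed.

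The constants depend on the thresholds and are not explicit. We do not decide the endpoint $\beta=s$, and we do not claim that an exactly optimal control is regular.
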